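\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Ns}{\mathcal N}
\newcommand{\av}[1]{\langle #1\rangle}
\title{Number of solutions of the modified TAP equations\\ in Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Plefka's modification of the TAP equations acts only where the stability condition is violated. It is asked here when the modified equations have solutions in this region. For GOE bonds and centred Gaussian fields of positive variance, the growth rate of the mean number of solutions is determined, and its threshold is proved to be the de Almeida--Thouless line. Above the line, with probability exponentially close to one, there is no such solution and the whole cube contains only one solution. For the original equations this fails at points above the line near $T=1$. Below the line the mean number of the additional solutions is exponentially large. Close to the line its rate is quadratic in the distance, while the rate for the solutions obeying the stability condition is at most cubic.
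\end{abstract}

\section{Introduction}

The equations of Thouless, Anderson and Palmer (TAP) \cite{tap} describe the states of the Sherrington--Kirkpatrick (SK) model \cite{sk} by $N$ magnetizations $m_i\in(-1,1)$. Let $T=1/\beta$ and $u_i=1-m_i^2$, and let $\av\cdot$ be the average over the sites. The derivation of the equations requires \cite{I}
\begin{equation}\label{x}
x\equiv 1-\beta^2\av{u^2}>0 .
\end{equation}
Plefka \cite{mod} extended them to the rest of the cube by computing the local susceptibility $\chi$ self-consistently. His modified equations are
\begin{equation}\label{mod}
m_i=\tanh\beta\Big\{h_i+\sum_jJ_{ij}m_j-\chi m_i\Big\},\qquad
\chi=\beta\av{u/r^2},\qquad r=\sqrt{1+c^2u^2},
\end{equation}
where $c\ge0$, his $\beta\Gamma$, is fixed by
\begin{equation}\label{c}
c=0\quad\text{for }x\ge0,\qquad\qquad \av{u^2/r^2}=T^2\quad\text{for }x<0 .
\end{equation}
For $x\ge0$ these are the original equations. Solutions of (\ref{mod}) with $x<0$ will be called \emph{additional}. They are the unstable states of \cite{mod}, where one is given explicitly: the paramagnet in zero field for $T<1$. For which temperatures and fields do additional solutions occur, and how many are there?

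This does not seem to have been asked. The count of Bray and Moore \cite{bm} and its successors \cite{mlc,III} concern the original equations, and the numerical study \cite{II} of (\ref{mod}) had to borrow its estimate from them. The rigorous Kac--Rice calculations \cite{fmm,bou} count critical points of TAP free energies, whereas no free energy is known for (\ref{mod}). Bolthausen \cite{bol} constructs approximate solutions up to the de Almeida--Thouless (AT) line \cite{at}, and the Hessian near them is studied in \cite{gss,gay}. Replica symmetry up to this line was proved by Chen \cite{chen} for Gaussian fields and by Lopatto \cite{lop} for a uniform field. None of these results decides whether (\ref{mod}) has solutions with $x<0$.

The question is treated here for Gaussian bonds and centred Gaussian fields. The next section gives the growth rate of the mean number of solutions (Theorem 1). The third section contains the main result (Theorem 2): additional solutions are absent with high probability above the AT line, and their mean number is exponentially large everywhere below it. The fourth section shows that the original equations do not share the first property (Theorem 3).

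\section{Complexity of the modified equations}

Throughout, $J$ is a GOE matrix: it is symmetric, with independent centred Gaussian entries of variance $(1+\delta_{ij})/N$. The fields $\mathbf h=(h_i)$ are centred Gaussian variables of variance $h^2$, independent of each other and of $J$. Positive constants independent of $N$ are written $K$ and $\delta$ and may change from line to line. The centred Gaussian density of variance $s$ is $\gamma_s$.

Put $m=\tanh y$ and $u=1-m^2$. The bracket $\av\cdot$ is now the integral over any probability law $\nu$ of $y$. Site averages correspond to the empirical law $\nu_y$ of the $y_i$. Thus $q=\av{m^2}$, $x$, $c$ and $\chi$ become functions of $\nu$, and so does
\begin{equation}\label{Phi}
\Phi=\max_{b\ge0}\tfrac12\big\{\av{\ln(1+b^2u^2)}-T^2b^2\big\}=\av{\ln r}-\tfrac12T^2c^2 .
\end{equation}
All of them are bounded and weakly continuous. For $x<0$ the derivative of $\av{u^2/r^2}$ with respect to $c^2$ is $-\av{u^4/r^4}\le-T^4$. Hence $c^2$, $\chi$ and $\Phi$ are Lipschitz in each $u_i$ with constant $K/N$. Moreover
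\begin{equation}\label{Philow}
\Phi\ge\tfrac14T^4c^4,\qquad\qquad \Phi\ge\tfrac14T^4x^2\quad\text{for }x<0 .
\end{equation}
The first bound follows from $\ln r\ge t/2+t^2/4$, where $t=c^2u^2/r^2$ has mean $T^2c^2$. The second follows from (\ref{Phi}) with $b^2=T^2|x|$ and $\ln(1+b^2u^2)\ge b^2u^2-b^4/2$.

The solutions of (\ref{mod}) are the zeros of $\mathcal F(y)=y+\beta(\chi m-Jm-\mathbf h)$. For $x\neq0$ its Jacobian is $MD^{-1}$, where
\begin{equation}\label{M}
D=\mathrm{diag}(T/u_i),\qquad M=D+\chi-J+m(\nabla_m\chi)^{\mathsf T}.
\end{equation}
The mean number of zeros $y$ at which an event $\mathcal E_y$ occurs is
\begin{equation}\label{kr}
\int dy\;p(y)\,\E_y\big[\,|\det MD^{-1}|\,1_{\mathcal E_y}\big].
\end{equation}
Here $p(y)$ is the density of $\mathcal F(y)$ at zero and $\E_y$ is conditioned on $\mathcal F(y)=0$. For $h>0$ this is the area formula for Lipschitz maps, integrated over $\mathbf h$ and then over $J$. For $h=0$ it is used only on the open set $\{x<0,\ q>0\}$. There $\mathcal F$ is a smooth nondegenerate Gaussian field and (\ref{kr}) is the Kac--Rice formula \cite[Ch.~6]{aw}.

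The vector $\beta(Jm+\mathbf h)$ has covariance $C=s+\beta^2mm^{\mathsf T}/N$, with $s=s_\nu\equiv\beta^2(q+h^2)$. With $w=y-\theta m$, inversion of $C$ gives
\begin{equation}\label{p}
p(y)=(1+\beta^2q/s)^{-1/2}\exp\Big(N\max_\theta\big\{\av{\ln\gamma_s(w)}-\tfrac12(\chi+T\theta)^2\big\}\Big),
\end{equation}
and $C^{-1}(y+\beta\chi m)=w/s$ at the maximizing $\theta$. It is shown in the appendix that the determinant contributes the rate $\Phi+\chi^2/2$. With the differential entropy $H$ of $\nu$, this leads to
\begin{equation}\label{Psi}
\Psi(\theta,s)=H+\av{\ln\gamma_s(y-\theta m)}-\theta T\chi-\tfrac12T^2\theta^2+\Phi,
\qquad \Sigma(\nu)=\max_\theta\Psi(\theta,s_\nu).
\end{equation}
One sets $\Sigma=-\infty$ unless $\av{y^2}$ and $H$ are finite. The part $\theta=0$ of this functional also appears in the count of fixed points of asymmetric neural networks \cite{stu}. Let $\Ns(\mathcal A)$ be the number of solutions with $\nu_y\in\mathcal A$.

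\begin{theorem}
Let $h>0$. The sets $\{\Sigma\ge t\}$, $t\in\mathbb R$, are weakly compact, and
\[
\limsup_{N\to\infty}\frac1N\ln\E\Ns(\mathcal A)\le\sup_{\mathcal A}\Sigma\quad(\mathcal A\text{ closed}),\qquad
\liminf_{N\to\infty}\frac1N\ln\E\Ns(\mathcal A)\ge\sup_{\mathcal A}\Sigma\quad(\mathcal A\text{ open}).
\]
The lower bound also holds for $h=0$ if $\mathcal A\subset\{x<0\}$.
\end{theorem}

The proof is completed in the appendix. The main difficulty is to find the sign of $\max\Sigma$, since the AT condition refers to one law and the maximum runs over all laws.

\section{Threshold for the additional solutions}

\paragraph{The AT line.}
Introduce
\[
Q(s)=\int m^2\gamma_s,\qquad U(s)=\int u^2\gamma_s,\qquad \Delta(s)=sU(s)-Q(s).
\]
Both $U$ and $Q/s$ decrease strictly from $1$ to $0$. Therefore $sT^2-Q(s)$ increases strictly wherever it is nonnegative, for $s>0$. If $h>0$ or $T<1$, the replica symmetric equation
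\begin{equation}\label{rs}
s_*T^2-Q(s_*)=h^2
\end{equation}
has exactly one positive root. The value of $x$ at the law $\gamma_{s_*}$ is $x_*=1-\beta^2U(s_*)$. For $T<1$ define
\[
U(s_c)=T^2,\qquad h_c^2=\Delta(s_c),
\]
and put $s_c=h_c=0$ for $T\ge1$. Then $x_*$ has the sign of $h-h_c$, so $h=h_c(T)$ is the AT line. The distance from it is measured by $\epsilon=h_c^2-h^2$.

Some properties of $\Delta$ are needed. Since $(u-m/y)^2=u^2-(m^2/y)'$, integration by parts gives
\begin{equation}\label{D1}
\Delta(s)=s\int(u-m/y)^2\gamma_s>0 .
\end{equation}
With $B(y)=\int_0^yu^2$ and $\varphi=yB-m^2$ one also has $\Delta=\int\varphi\gamma_s$. Here $\varphi''=4mu(m-yu)\ge0$. It follows that $\Delta'\ge0$ and that
\[
\Delta'+sU'=2\int mu\,(m-2yu)\,\gamma_s .
\]
The factor in front of $\gamma_s$ is even and has Lebesgue integral $\frac23-\frac23=0$. On $y>0$ it changes sign once, from minus to plus, because $m/(yu)=\sinh(2y)/(2y)$ increases. As $\gamma_s$ decreases in $|y|$, the integral is negative. Since $\sqrt s\,U$ increases, $0\le\Delta'\le-sU'\le U/2$. Integration from $s_c$ yields
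\begin{equation}\label{D2}
\Delta(s)\le h_c^2+\tfrac12T^2(s-s_c)_+\quad\text{for all }s,\qquad
sU+\Delta\le sT^2+h_c^2\quad\text{for }s\ge s_c .
\end{equation}
Finally, for $T<1$, the bound $u^2\ge e^{-2y^2}$ gives $1+4s_c\ge\beta^4$, and $u\ge u^2$ gives $1+h_c^2\ge(1+s_c)T^2$. Thus, at all temperatures,
\begin{equation}\label{D3}
1+h_c^2>\beta^2/4 .
\end{equation}

\paragraph{Two inequalities.}
The first is the Gibbs inequality for a function $f\ge0$,
\begin{equation}\label{gibbs}
H+\av{\ln f}\le\ln\int f\le\int f-1 .
\end{equation}
The second bounds the Gaussian length of a plane curve. Let $f,g$ be smooth and odd with bounded derivatives and $\inf f'>0$. Put $\rho=f\sqrt{1+g^2/f^2}$. Then
\begin{equation}\label{curve}
\int\gamma_s(\rho)\sqrt{f'^2+g'^2}\,dy\le1+\int\gamma_s(f)\,\frac{(fg'-gf')^2}{2f^2f'}\,dy .
\end{equation}
Indeed, with $a=g'/f'$ and $a_0=g/f$,
\[
\sqrt{f'^2+g'^2}-\rho'=f'\Big\{\sqrt{1+a^2}-\frac{1+aa_0}{\sqrt{1+a_0^2}}\Big\}.
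\]
The brace is the first order Taylor remainder of $\sqrt{1+a^2}$ at $a_0$, so it lies between $0$ and $(a-a_0)^2/2$. Now (\ref{curve}) follows from $\int\gamma_s(\rho)\rho'=1$ and $\gamma_s(\rho)\le\gamma_s(f)$.

\paragraph{Upper bound for $\Sigma$.}
Assume $h>0$ and $\theta_0\equiv\beta(1+h^2)^{-1/2}<2$. By (\ref{D3}) this covers all positive $h\ge h_c$ and, for $T<1$, an interval below $h_c$. Symmetrizing $\nu$ under $y\to-y$ does not lower $H$ and changes nothing else in (\ref{Psi}). Hence $\nu$ is taken symmetric, with $\Sigma(\nu)$ finite.

Let $(\theta,s)$ maximize $\Psi$ over all real $\theta$ and \emph{all} $s\ge s_\nu$. The maximum exists and is at least $\Sigma(\nu)$. The conditions $\partial_\theta\Psi=0$ and $\partial_s\Psi\le0$ read $\av{wm}=s(T\chi+T^2\theta)$ and $\av{w^2}\le s$. The Cauchy--Schwarz inequality and $q/s\le T^2/(1+h^2)$ then give the first of the two bounds
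\begin{equation}\label{apr}
\beta\chi+\theta\le\theta_0<2,\qquad\qquad q\le sT^2-h^2 .
\end{equation}
The second is just $s\ge s_\nu$. Three cases exhaust all possibilities.

\medskip\noindent\emph{Case (i): $\theta\le0$.}
For $t\ge0$ let
\[
\psi(t)=\max_{b\ge0}\,\mathrm{Re}\big\{\av{\ln(1+\omega u)}+\tfrac12T^2\omega^2\big\},\qquad\omega=t+ib .
\]
The maximizer is unique by strict concavity in $b^2$. There $v=u/(1+\omega u)$ satisfies $\av{|v|^2}\le T^2$, with equality if $b>0$. Consequently $\av v+T^2\omega$ is real and equals $\psi'(t)$. In particular $\psi(0)=\Phi$ and $\psi'(0)=T\chi$. As in Biane's study of free convolution \cite{biane}, two points $t_1\ne t_2$ are compared by
\[
\frac{\psi'(t_2)-\psi'(t_1)}{\omega_2-\omega_1}=T^2-\av{v_1v_2}.
\]
The real part of the right side is at least $\frac12\av{|v_1-\bar v_2|^2}>0$, so $\psi$ is strictly convex.

Now take $t=-\theta$ and the corresponding $b$. Since $w'=1+tu$, the inequality $\psi(0)+t\psi'(0)\le\psi(t)$ gives
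\begin{equation}\label{i0}
\Psi\le H+\Big\langle\ln\big\{\gamma_s(w)\sqrt{w'^2+b^2u^2}\big\}\Big\rangle-\tfrac12T^2b^2,
\end{equation}
strictly if $\theta<0$. Note that $b=c$ if $\theta=0$, and that $b=0$ if $c=0$. Also $|w|\ge|y|$ and $w'\ge1$.

For $s>s_c$ the root in (\ref{i0}) is bounded by $w'+b^2u^2/2$, and (\ref{gibbs}) gives
\begin{equation}\label{i1}
\Psi\le\tfrac12b^2\{U(s)-T^2\}\le0 .
\end{equation}
For $s\le s_c$ one uses $T^2\ge(q+h^2)/s$ and moves the term with $q$ into the Gaussian factor. Then (\ref{gibbs}), the bound (\ref{curve}) with $(f,g)=(w,bm)$, and (\ref{D1}) give, with $k=b^2/(2s)$,
\begin{equation}\label{i2}
\Psi\le\ln\{1+k\Delta(s)\}-kh^2\le\ell(k)\equiv\ln(1+kh_c^2)-kh^2 .
\end{equation}

\medskip\noindent\emph{Case (ii): $\theta>0$, $c>0$ and $s\le s_c$.}
Here a sheared curve is used. Put
\[
b^2=c^2+2\theta,\qquad k=b^2/(2s),\qquad\alpha^2=1-\theta^2/b^2\ge1-\theta/2>0,
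\]
and $(f,g)=(\alpha y,\;bm-\theta y/b)$. Then
\[
f^2+g^2=w^2+(b^2-\theta^2)m^2,\qquad f'^2+g'^2=r^2(1-\xi),\qquad\xi=2\theta u(1-u)/r^2 .
\]
One has $0\le\xi\le\theta/2$, and $\av\xi=2\theta(T\chi-T^2)$ by (\ref{c}). By (\ref{D1}) the right side of (\ref{curve}) equals $1+k\Delta(s/\alpha^2)$. Thus (\ref{gibbs}) and (\ref{apr}) lead to
\[
\Psi\le\ln\{1+k\Delta(s/\alpha^2)\}-kh^2-\tfrac12\av{\xi+\ln(1-\xi)}-\tfrac12\theta^2(T^2+q/s).
\]
By (\ref{D2}) the first two terms together are at most
\[
\ell(k)+\tfrac12T^2k(s/\alpha^2-s)\le\ell(k)+\frac{\theta^2T^2}{4-2\theta}.
\]
Since $-\xi-\ln(1-\xi)\le\xi^2/(2-2\xi)\le\theta\xi/(4-2\theta)$, the third term is at most $\theta^2(T\chi-T^2)/(4-2\theta)$. The two losses add up to $\theta^2T\chi/(4-2\theta)$, which by (\ref{apr}) is at most $\theta^2T^2/2$. Hence
\begin{equation}\label{ii}
\Psi\le\ell(k)-\theta^2q/(2s).
\end{equation}

\medskip\noindent\emph{Case (iii): $\theta>0$, and $c=0$ or $s>s_c$.}
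As in Talagrand's transport inequality \cite{tal}, let $Z(y)$ be the nondecreasing map that carries $\nu$ to $\gamma_s$. It is odd. From $\gamma_s(Z(y))=s^{-1}\int_y^\infty Z\,d\nu$ one obtains $\int\gamma_s(Z)g'\,dy=\av{Zg}/s$ for every Lipschitz $g$. Apply (\ref{gibbs}) to
\[
f=\gamma_s(Z)\,r^2e^{-\theta u/r^2}\le\gamma_s(Z)\,(1-\theta u+\kappa u^2),\qquad\kappa=c^2+\theta^2/2 .
\]
The last factor is the derivative of $w+\kappa B$. With $\av{Z^2}=s$ the result is
\[
s(\Psi+\Phi)\le-\tfrac12\av{(w-Z)^2}+\kappa\{\av{ZB(y)}-sT^2\}.
\]
Set $j=1$ if $s\le s_c$ and $j=\frac12$ if $s>s_c$, and define
\[
G=Z\{B(y)-B(Z)\}-j\{m(y)^2-m(Z)^2\}=\int_y^Zu(t)\{2jm(t)-Zu(t)\}\,dt .
\]
Then $\av{ZB(y)}=\av G+sU-jQ+jq$. By (\ref{D2}) and (\ref{apr}), $sU-jQ+jq-sT^2\le j\epsilon$ for both values of $j$. Therefore
\begin{equation}\label{iii0}
s(\Psi+\Phi)\le-\tfrac12\av{(w-Z)^2}+\kappa\av G+\kappa j\epsilon .
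\end{equation}

The function $G$ is estimated pointwise. By symmetry let $y,Z\ge0$. For $Z\le y$,
\begin{equation}\label{Gneg}
G\le-\int_Z^yu(t)\{m(t)-tu(t)\}\,dt\le0 .
\end{equation}
For $Z=y+d$ with $d>0$ one has $Z-w=d+\theta m$, where $m=m(y)$. If $j=1$, the convexity of $\varphi$ and $y\ge m$ give
\[
G=\varphi(y)-\varphi(Z)+dB(y)\le d\,(B-\varphi')(y)=d\,u(2m-yu)\le d\,m .
\]
If $j=\frac12$, then $Z\ge m(t)$ bounds the integrand by $u(t)m(t)^3\le m(t)/4$. Hence
\[
G\le\tfrac14(dm+d^2/2),\qquad G\le\tfrac14d\,m(Z).
\]
As $\theta<2$, these estimates imply, for all $y$,
\begin{equation}\label{G}
\theta G\le\tfrac14(w-Z)^2,\qquad c^2G\le\tfrac14(w-Z)^2+\tfrac1{16}c^4m(Z)^2 .
\end{equation}
For the second inequality recall that $j=\frac12$ whenever $c>0$. Let $G_-$ be the negative part of $G$. Inserting (\ref{G}) and (\ref{Philow}) into (\ref{iii0}) gives
\[
s\Psi\le\kappa j\epsilon-\frac{c^4}{16}\{4sT^4-Q(s)\}-\Big\langle\frac{2-\theta}8(w-Z)^2+\frac{\theta^2}2G_-\Big\rangle .
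\]

If $c>0$, then $Q(s)/s\le Q(s_c)/s_c\le T^2/(1+h_c^2)<4T^4$ by (\ref{D3}). The quantity in the last average is nonnegative, and it is at least $\delta\theta^3$ where $1\le Z\le2$. This is clear if $|w-Z|\ge\theta/4$. Otherwise $y\ge w>\frac12$, so that $y-Z\ge\theta(\tanh\frac12-\frac14)\ge\theta/5$, and (\ref{Gneg}) gives $G_-\ge\delta\theta$. Since $Z$ has the law $\gamma_s$,
\begin{equation}\label{iii}
\Psi\le\frac{j\epsilon}{s}\Big(c^2+\frac{\theta^2}2\Big)-\delta\,(c^4+\theta^3).
\end{equation}
At fixed $T$, this $\delta$ is uniform while $s$ stays in a compact subset of $(0,\infty)$ and $\theta_0$ stays away from $2$.

\paragraph{Consequences.}
For $h\ge h_c$ all the bounds (\ref{i1}), (\ref{i2}), (\ref{ii}) and (\ref{iii}) are nonpositive, so $\Sigma\le0$. For $h>h_c$ they give $\Psi<0$ unless $\theta=c=0$, in view of the remarks after (\ref{i0}).

Suppose that $h>h_c$ and $\Sigma(\nu)=0$. The pair $(\theta,s_\nu)$ in (\ref{Psi}) is then itself a maximizer for the symmetrized law, so $\theta=c=0$. In this case $-\Sigma$ is the relative entropy of $\nu$ with respect to $\gamma_{s_\nu}$. Hence $\nu=\gamma_{s_\nu}$, and $s_\nu$ solves (\ref{rs}). Conversely, for any $h$ the choice $\theta=0$ gives $\Sigma(\gamma_{s_*})\ge\Phi\ge0$. Thus \emph{above the AT line $\Sigma$ vanishes at $\gamma_{s_*}$ and is negative at every other law.}

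Let $\Ns_-$ be the number of additional solutions, $\Ns_+$ the number of solutions with $x\ge0$, and $\Ns=\Ns_-+\Ns_+$.

\begin{theorem}
For GOE bonds and centred Gaussian fields of variance $h^2$ the following holds.

\noindent(a) If $h>h_c(T)$, then for some $\delta>0$ and all large $N$
\[
\E\Ns_-\le e^{-\delta N},\qquad\Ns\ge1,\qquad\E\Ns\le1+e^{-\delta N}.
\]
With probability at least $1-e^{-\delta N}$ there is exactly one solution, it has $x>0$, and $M$ is positive definite there.

\noindent(b) If $T<1$ and $0\le h<h_c(T)$, then
\[
\liminf_{N\to\infty}N^{-1}\ln\E\Ns_-\ge\tfrac14T^4x_*^2>0 .
\]
(c) For each $T<1$ there are $\delta,K>0$ such that, for all small $\epsilon=h_c^2-h^2>0$,
\[
\delta\epsilon^2\le\lim_{N\to\infty}N^{-1}\ln\E\Ns_-\le K\epsilon^2,\qquad
\limsup_{N\to\infty}N^{-1}\ln\E\Ns_+\le K\epsilon^3 .
\]
\end{theorem}

For (a), Theorem 1 shows that the mean number of solutions outside any neighbourhood of $\gamma_{s_*}$ is exponentially small. Since $x_*>0$, this bounds $\E\Ns_-$. The solutions inside the neighbourhood are treated at the end of the appendix. Part (b) follows from Theorem 1, from $\Sigma(\gamma_{s_*})\ge\Phi$ and from (\ref{Philow}).

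For (c), eq.~(\ref{rs}) gives $s_c-s_*\ge\beta^2\epsilon$. As $U'(s_c)<0$, one has $|x_*|\ge\delta\epsilon$, and (b) gives the lower bound. For the upper bounds only laws with $\Sigma\ge0$ matter. By (\ref{tail}) below, their second moments are bounded uniformly for $h$ near $h_c$. In case (iii), $s=\max(s_\nu,\av{w^2})$ therefore stays in a compact interval. Then (\ref{iii}) is at most $K\epsilon^2$, and at most $K\epsilon^3$ if $c=0$. In cases (i) and (ii),
\[
\Psi\le\max_{k\ge0}\ell(k)=\ln(h_c^2/h^2)-\epsilon/h_c^2\le K\epsilon^2 .
\]
If $c=0$, case (ii) does not occur and case (i) gives $\Psi\le0$. Theorem 1 now yields both upper bounds. For small $\epsilon$, $\E\Ns_+$ is negligible compared with $\E\Ns$, so the limit for $\Ns_-$ exists and equals $\max\Sigma$.

\section{Comparison with the original equations}

The original equations have $\chi=\beta(1-q)$ in the whole cube. Their solutions are the critical points of the TAP free energy $F$, where
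\[
\beta F/N=-\beta\av{m\,(Jm/2+\mathbf h)}-\tfrac14\beta^2(1-q)^2+\av{ym-\ln2\cosh y}.
\]
Let $T=1-\tau$ with $\tau$ small. Then $s_c=\tau+O(\tau^2)$, and $h_c^2=\frac43\tau^3+O(\tau^4)$ by (\ref{D1}). Take $h^2=A\tau^3$ with fixed $A>\frac43$. This point lies above the AT line, and $s_*=\tau+O(\tau^2)$. By (\ref{frs}) below, at the solution of Theorem 2(a) the quantity $\beta\{F-F(0)\}/N$ converges in probability to
\begin{equation}\label{f1}
-\tfrac12h^2+\tfrac12\tau s_*^2-\tfrac13s_*^3+O(\tau^4)=-\tfrac12h^2+\tfrac16\tau^3+O(\tau^4).
\end{equation}

Compare this with the vector $m=(\beta+T-J)^{-1}\mathbf h$. The semicircle law and $\|J\|\to2$ give the limits
\[
q=h^2/(\beta^2-1)=O(\tau^2),\qquad\av{m\,\mathbf h}=Th^2,\qquad\av{m\,Jm}=(\beta+T)q-Th^2 .
\]
By rotation invariance its entries have a Gaussian limiting law. Cutting them off at $\pm\frac12$ changes these limits by amounts exponentially small in $1/q$. Since $ym-\ln\cosh y=m^2/2+O(m^4)$, the limit of $\beta\{F-F(0)\}/N$ at the resulting point is $-h^2/2+O(\tau^4)$. This is lower than (\ref{f1}).

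The entropy term has infinite slope at the boundary of the cube, so the minimum of $F$ is attained at a critical point. If this point had $x\ge0$ it would solve (\ref{mod}), contrary to Theorem 2(a) and (\ref{f1}). This proves the following.

\begin{theorem}
Fix $A>\frac43$ and let $T=1-\tau$, $h^2=A\tau^3$, with $\tau>0$ sufficiently small. Then $h>h_c$. With probability tending to one, the original TAP equations have a solution with $x<0$, namely any global minimum of $F$, while the modified equations have none.
\end{theorem}

\section{Conclusions}

The modification was derived in \cite{mod} from a consistency requirement at a single point of the cube. In Gaussian fields it also has a global property that the original equations lack: everywhere above the AT line it leaves, with high probability, exactly one solution. This solution is linearly stable under the relaxational dynamics of \cite{mod}, whose linearization is $-D^{-1}M$.

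Just below the line the additional solutions dominate the mean count. The quadratic rate and the cubic bound parallel the known rates for all critical points and for minima of confined random landscapes \cite{fyo,bbm2}. Below the line only mean numbers have been obtained, and the number in a typical sample remains open. No claim is made for a uniform field, because the proof uses the symmetry and the monotonicity of the centred Gaussian density.

\section*{Appendix}

\paragraph{The determinant.}
The treatment by regularization, concentration and a Wegner estimate follows \cite{bbm1}. Let $W$ be an unconditioned GOE matrix. For small $\eta>0$ put
\[
L_\eta=N^{-1}\ln\big|\det\{(D+\chi+i\eta-W)D^{-1}\}\big| .
\]
It is first shown that
\begin{equation}\label{det}
\limsup_{N\to\infty}\,\sup_y\big|\E L_\eta-\Phi-\chi^2/2\big|\le K\eta .
\end{equation}
With $V=W-\chi-i\eta$, two steps of the resolvent expansion give
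\[
\big|(D-V)^{-1}_{ii}-D_i^{-1}\big|\le D_i^{-2}(\|V\|+\|V\|^2/\eta).
\]
The left side bounds $N|\partial L_\eta/\partial D_i|$ at fixed $\chi$. Replacing each $D_i$ by $\min(D_i,\eta^{-2})$ therefore changes $\E L_\eta$ by $O(\eta)$. The values of $\Phi$ and $\chi$ that belong to the truncated $D$ differ from the old ones by $O(\eta^2)$.

For bounded $D$, Pastur's theorem \cite{pastur} states that the spectral law of $D-W$ is asymptotic to a law $\varrho$ determined as follows. For $\mathrm{Im}\,z>0$, the transform $R=\int(\lambda+z)^{-1}\varrho(d\lambda)$ is the unique solution with $\mathrm{Im}\,R<0$ of
\[
R=\av{(D+\omega)^{-1}},\qquad\omega=z-R .
\]
By compactness the convergence is uniform in the empirical law of $D$. The imaginary part of this equation gives $\av{|D+\omega|^{-2}}<1$, so $|R|\le1$. Moreover
\begin{equation}\label{log}
\int\ln(\lambda+z)\,\varrho(d\lambda)=\av{\ln(D+\omega)}+R^2/2,
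\end{equation}
because both sides have derivative $R$ and agree asymptotically at infinity.

Choose $\omega=it$ with $t>Tc$. Then $z=\omega+\av{(D+\omega)^{-1}}$ lies in the upper half plane. As $t\downarrow Tc$, eqs.~(\ref{mod}) and (\ref{c}) give $z\to\chi$ and $R\to\chi-iTc$, which is the calculation of \cite{mod}. The real part of (\ref{log}) tends to $\av{\ln D}+\Phi+\chi^2/2$. Since (\ref{log}) is $1$-Lipschitz in $z$, (\ref{det}) follows.

\paragraph{Upper bound in Theorem 1.}
Under $\E_y$, Gaussian regression represents $J$ as
\[
W+\beta(m\zeta^{\mathsf T}+\zeta m^{\mathsf T})/N,\qquad\zeta=w/s-\beta C^{-1}(Wm+\mathbf h'),
\]
where $\mathbf h'$ is an unconditioned copy of $\mathbf h$. Thus $M=M_0+E$, where $M_0=D+\chi-W$ and $E$ has rank at most three. Each $L^n$ norm of $\|E\|$ is at most $K_n(1+\av{y^2})^{1/2}$.

All but three singular values of $(M_0+i\eta)^{-1}M$ are at most one. Hence
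\[
|\det M|\le|\det(M_0+i\eta)|\,(1+\|E\|/\eta)^3 .
\]
As a function of the standardized entries of $W$, the quantity $NL_\eta$ is Lipschitz with constant $K/\eta$. Gaussian concentration, H\"older's inequality and (\ref{det}) give, uniformly in $y$,
\begin{equation}\label{det2}
\big(\E_y|\det MD^{-1}|^2\big)^{1/2}\le(1+\av{y^2})^{3/2}\,e^{N(\Phi+\chi^2/2+o(1))}.
\end{equation}
By (\ref{p}), the integrand of (\ref{kr}) is at most $(1+\av{y^2})^{3/2}e^{N(\Xi+o(1))}$, where
\begin{equation}\label{tail}
\Xi=-\frac12\ln2\pi s-\frac{\av{y^2}}{2s}+\frac{(\av{ym}/s-T\chi)^2}{2(T^2+q/s)}+\Phi\;\le\;K-\delta\av{y^2}.
\end{equation}
Here $s=s_\nu$ and $\Sigma=H+\Xi$. The inequality uses $\av{ym}^2\le q\av{y^2}$ and $q/s\le T^2$.

The region $\av{y^2}>K$ thus contributes an arbitrarily small exponential if $K$ is large. The remaining set of laws is weakly compact. On it $\av{ym}$ is continuous and $\av{y^2}$ is lower semicontinuous. With $\bar s=\beta^2(1+h^2)\ge s$, the function $\Xi-\av{\ln\gamma_{\bar s}}$ is therefore bounded and upper semicontinuous there. Sanov's theorem for $\gamma_{\bar s}$ and Varadhan's lemma give the upper bound. The same facts, together with $H\le\frac12\ln(2\pi e\av{y^2})$ and the lower semicontinuity of relative entropy, show that $\{\Sigma\ge t\}$ is compact.

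\paragraph{Lower bound in Theorem 1.}
Let $\nu\in\mathcal A$ have finite $\Sigma$. Condition it on $[-n,n]$ and mix in, with weight $e^{-n}$, the uniform law on $[n,n+1]$. As $n\to\infty$ the new law lies in $\mathcal A$ and loses only $o(1)$ in $\Sigma$. Furthermore $\av{y^2}$ and $1/q$ stay bounded, while $\av{\sinh^2y}\to\infty$. Fix a large $n$. Restrict (\ref{kr}) to those $y$ with all $|y_i|<n+1$ whose empirical law is close to the new law. They have volume at least $e^{N(H-o(1))}$.

Condition also on $Jm$. This fixes $Mm$, and the compression of $J$ to $m^\perp$ remains an unconditioned GOE block. Choose an orthonormal basis with $e_1$ parallel to $m$ and $Me_1$ in the span of $e_1,e_2$. The last term of (\ref{M}) affects only the first row. So $\det M$ is affine in the independent Gaussian variable $J_{22}$, with coefficient $-M_{11}\det M'$. Here $M'$ is the compression of $D+\chi-J$ to $\{e_1,e_2\}^\perp$. Consequently
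\[
\E_y|\det M|\ge N^{-1/2}\,\E_y|M_{11}|\;\inf_{e_2}\E|\det M'| .
\]
For large $n$ one has $\E_yM_{11}=T\av{\sinh^2y}/q+O(1)\ge1$.

By \cite[Theorem 1]{apsss}, the sum of a GOE matrix and any fixed real symmetric matrix has on average at most $KN|I|$ eigenvalues in an interval $I$, with a universal $K$. With Jensen's inequality this gives
\[
\ln\E|\det M'|\ge\E\ln|\det(M'+i\eta)|-KN\eta .
\]
By interlacing, $M'$ may be replaced by $M_0$ on the right, at a cost bounded in $N$. Now (\ref{det}) and (\ref{p}) give the lower bound, after $\eta$ and the neighbourhood are shrunk and $n\to\infty$.

\paragraph{Completion of Theorem 2(a).}
It remains to consider points with $\av{y^2}\le K$ and $\nu_y$ near $\gamma_{s_*}$. There $x>0$, the maximizer $\theta$ in (\ref{p}) is near zero, and $M=D+\chi-J-2\beta mm^{\mathsf T}/N$. Following \cite{cfm}, the Kac--Rice formula is combined with the Sudakov--Fernique inequality.

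For a vector $v$ with $\av{v^2}=1$ and for $0<\lambda<T$, put
\[
\mu=\beta\av{mv}/\sqrt s\in[-1,1],\qquad z=w/\sqrt s+2\sqrt s\,m,\qquad a=(D-\lambda)^{-1}.
\]
The regression formula gives
\[
-\av{v\,Mv}=X_v+2\mu\av{zv}-\av{v^2/a}-2Ts\mu^2-\chi-\lambda,
\]
where $X_v=\av{v\,(J-\E_yJ)v}$. Write $v=\alpha m/\sqrt q+v_\perp$, so that $\mu^2=\alpha^2q/(q+h^2)$. In law,
\[
X_v=\av{v_\perp Wv_\perp}+2\alpha h(q+h^2)^{-1/2}\av{\xi'v_\perp}+\alpha^2\xi_0 .
\]
The three terms are independent, $\xi'$ is a standard Gaussian vector, and $\xi_0$ is centred Gaussian with variance at most $2/N$. At fixed $\mu$ the increments of $X_v$ are dominated by those of $2\sqrt{1-\mu^2}\,\av{\xi v}$, with $\xi$ standard Gaussian. Apply the Sudakov--Fernique inequality and then maximize over $v$ without constraint. The mean of the maximum of $-\av{v\,Mv}$ at fixed $\mu$ is at most
\[
(1-\mu^2)\{\av a-\chi-\lambda\}+\mu^2\{\av{az^2}-2Ts-\chi-\lambda\}.
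\]
At the law $\gamma_{s_*}$, integration by parts gives $\av{uz^2}=\av u+2s_*\av{u^2}$. The two braces then equal $-x_*\lambda+O(\lambda^2)$ and $-2Ts_*x_*+O(\lambda)$. For a small fixed $\lambda$ both are negative, and by continuity they remain so in a neighbourhood of $\gamma_{s_*}$.

To cover all $\mu$, its range is cut into finitely many short intervals. In each of them $v$ is replaced, in the random terms only, by a nearest unit vector with the central value of $\mu$. Since $\E_y\|J-\E_yJ\|\le K$, the error vanishes with the length of the intervals. Gaussian concentration then shows that $M$ is positive definite with conditional probability at least $1-e^{-\delta N}$.

Let $\Ns'$ count the solutions that lie outside the neighbourhood, or have $\av{y^2}>K$, or at which $M$ is not positive definite. The Cauchy--Schwarz inequality in (\ref{kr}), the bound (\ref{det2}) and the results on $\Sigma$ give $\E\Ns'\le e^{-\delta N}$. Since $h>0$, the area formula shows that almost surely no solution lies on the null set $\{x=0\}$ or has $\det M=0$. The map $\mathcal F(y)-y$ is continuous and bounded, so $\mathcal F$ has degree one. The signs of $\det M$ over all solutions therefore add up to one, and
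\[
1\le\Ns\le1+2\Ns' .
\]
This proves (a).

Finally, under $\E_y$ the variable $\av{m\,\mathbf h}$ is Gaussian with mean $\beta h^2\av{wm}/s$ and variance $O(1/N)$. Its deviations from the mean can be included in $\Ns'$ in the same way. With $q_*=Q(s_*)$, the solution thus has $\av{ym}\to s_*(1-q_*)$ and $\av{m\,\mathbf h}\to\beta h^2(1-q_*)$ in probability. Eliminating $Jm$ by (\ref{mod}) gives the replica symmetric value
\begin{equation}\label{frs}
\beta F/N\;\longrightarrow\;-\tfrac14\beta^2(1-q_*)^2-\int\gamma_{s_*}\ln2\cosh y\,dy .
\end{equation}

\end{document}
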